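# Sharp tuning thresholds for penalized identification of curve shapes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A spline fit can select its own shape if the positive and negative parts of its first two derivatives are penalized. Gao et al. (2020) stated that such a fit recovers an increasing convex shape and converges at the optimal rate, for Hölder smoothness $5/2<r\le3$. We study a fixed curve of any smoothness $r>2$, using splines of sufficient degree, of order $n^{1/(2r+1)}$ knots, and adaptive weights raised to a power $\kappa$. Under bounded error variances, the optimal rate holds up to explicit thresholds on the tuning parameters, and these thresholds cannot be raised. For Gaussian errors and $r>5/2$, we determine exactly which nonrandom tuning sequences also identify every nondecreasing convex curve. Such sequences exist if and only if $\kappa$ exceeds an explicit critical value. The original weights, $\kappa=1$, succeed if and only if $r>4$. In particular, the published identification claim fails for some convex curves whose second derivative has a zero. Squaring the weights repairs it at $r=3$, and a large enough power works for every $r>2$.

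*Keywords:* Adaptive weights; Exact penalty; Marshall's inequality; Nonparametric regression; Shape identification

## 1. Introduction

Syllables in mouse vocalizations are classified by the shapes of their frequency contours. A single study can produce thousands of contours, so one would like a single fit to return both a curve and a shape label. Gao et al. (2020) proposed a quadratic spline with four adaptive group penalties for this purpose. A group that is shrunk exactly to zero declares the curve increasing, decreasing, convex or concave.

When the shape is known, constrained splines are available (He and Shi, 1998; Meyer, 2008; Wang and Shen, 2013). A given shape can also be tested (Dümbgen and Spokoiny, 2001; Baraud et al., 2005). For an unknown shape, Riedel (1997) obtained the optimal rate by first locating finitely many nondegenerate change points and then fitting a constrained spline. Davies et al. (2009) chose the simplest shape in a multiresolution confidence region, and their rates carry logarithmic factors.

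The closest result to ours is Theorem 1 of Gao et al. (2020). With smoothness $5/2<r\le3$ and $k\asymp n^{1/(2r+1)}$ knots, it asserts identification and the optimal rate when the slope and curvature tuning parameters satisfy

$$k\log n\ll\lambda_2\ll k^{r-3/2},\qquad 1\lesssim\lambda_1/\lambda_2\lesssim k. \tag{1}$$

We know of no later sharpening of this theorem.

We strengthen it in three ways and correct it in one. First, the optimal rate is proved for every $r>2$, with no link between $\lambda_1$ and $\lambda_2$, and up to the largest possible order of each. Second, identification is extended to curves with flat or linear pieces. For Gaussian errors and $r>5/2$, our conditions are necessary and sufficient over nondecreasing convex curves. Third, we bound the distance to the oracle estimator that knows the shape. The correction is that (1) does not ensure identification when $f''$ has a zero. For some such curves, no tuning of the original quadratic estimator achieves both goals, even if it depends on the data. Raising the weights to a sufficient power, as in the adaptive lasso of Zou (2006), removes the conflict.

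Section 2 defines the estimator, Section 3 gives the results, and Section 4 discusses their limits. Proofs are in Appendix A. The paper contains no numerical study.

## 2. Penalized estimation for shape identification

### 2.1. The proposed method

Consider the model

$$Y_i=f(X_i)+\varepsilon_i,\qquad X_i\in[0,1],\quad i=1,\dots,n.$$

Write $\langle u,v\rangle_n=n^{-1}\sum_iu(X_i)v(X_i)$, with norm $\|\cdot\|_n$. The same notation is used for the vectors $Y$ and $\varepsilon$.

Fix $m\ge2$ and divide $[0,1]$ into $k$ cells by equally spaced knots. For $m=2$, knots at the $j/k$ sample quantiles are also allowed. Let $S$ be the space of $C^1$ functions that are polynomials of degree at most $m$ on each cell, and let $\tilde f$ be the least squares fit in $S$. The four groups are measured by

$$\Phi_{q\pm}(g)=\|(g^{(q)})^\pm\|_\infty,\qquad q=1,2,$$

where the superscripts $\pm$ denote positive and negative parts. For $\kappa,\lambda_1,\lambda_2>0$, define

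$$\hat f=\arg\min_{g\in S}\ \sum_{i=1}^n\{Y_i-g(X_i)\}^2+\sum_{q=1}^2\lambda_q\left\{\frac{\Phi_{q+}(g)}{\Phi_{q+}(\tilde f)^\kappa}+\frac{\Phi_{q-}(g)}{\Phi_{q-}(\tilde f)^\kappa}\right\}. \tag{2}$$

A zero denominator forces its numerator to be zero, and the term is then omitted. The case $m=2$, $\kappa=1$ is the estimator of Gao et al. (2020), normalized as in their equation (A.3).

We call a group *null* if it vanishes at $f$. The *oracle estimator* $f^o$ is the least squares fit in $S$ subject to all null groups being zero.

### 2.2. Computational details

The power $\kappa$ changes only four constants in (2). For $m=2$, the problem is therefore still the quadratic program of Gao et al. (2020). For $m\ge3$, a bound on $\Phi_{q\pm}(g)$ says that certain polynomials are nonnegative on the cells. Such constraints have semidefinite representations (Papp and Alizadeh, 2014).

## 3. Asymptotic properties

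The curve $f$ is fixed as $n\to\infty$. We use the following conditions.

- **C1.** Given the design, the errors are independent, with mean zero and uniformly bounded variances.
- **C2.** The $X_i$ are independent, with a common density bounded away from zero and infinity on $[0,1]$.
- **C3.** For some $r\in(2,m+1]$, we have $k\asymp n^{1/(2r+1)}$ and $f\in\mathcal H^r$. The latter means that $f^{(l)}$ is Hölder of order $r-l$, where $l=\lceil r\rceil-1$.

Put $a_1=1$ and $a_2=\min(1,r-2)$. The upper thresholds are

$$U_q=k^{u_q},\qquad u_q=\max\left\{1+\frac{2ra_q}{2a_q+2q+1},\ r-q+\frac12\right\}.$$

Direct calculation gives

$$u_q\le r-q+1,\qquad u_1=r-\tfrac12\ \text{ if } r\ge\tfrac52,\qquad u_2=r-\tfrac32\ \text{ if } r\ge\tfrac72. \tag{3}$$

Let $\xi_n=\sqrt{\log k}$ if the errors have uniformly bounded conditional moments of order $5/2$, and let $\xi_n=\sqrt k$ otherwise. The lower thresholds are

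$$L_q=\sqrt n\,\rho_q^\kappa,\qquad \rho_q=k^{q-r}\xi_n .$$

**Theorem 1.** *Assume C1–C3, and let $\lambda_1,\lambda_2$ be nonrandom.*

*(I) Suppose that $\lambda_q=O(U_q)$ for $q=1,2$. For each $q$ such that $f^{(q)}$ does not change sign, suppose that one of the following holds:*

- *(i) $f^{(q)}$ has no zero in $[0,1]$, and $\rho_q\to0$;*
- *(ii) $f$ is convex or concave, $\lambda_q/L_q\to\infty$, and either $r>5/2$ or $k\lambda_1+k^2\lambda_2=O(\sqrt n)$;*
- *(iii) $\lambda_q/(\sqrt k\,L_q)\to\infty$.*

*Then all null groups vanish at $\hat f$ with probability tending to one, and*

$$\|\hat f-f^o\|_n=O_p\{\sqrt k\,(k\lambda_1+k^2\lambda_2)/n\}.$$

*(II) If $\lambda_1+\lambda_2=o(n)$, then with probability tending to one no non-null group vanishes at $\hat f$.*

*(III) If $\lambda_q=O(U_q)$ for $q=1,2$, then*

$$\|\hat f-f\|_n^2=O_p\{n^{-2r/(2r+1)}\}. \tag{4}$$

Part (III) removes both restrictions in $5/2<r\le3$. For $r\le3$, it raises the permitted order of $\lambda_2$ in (1) by the factor $k^{5/(4r+2)}$. Part (I)(i) shows that no lower bound on the tuning is needed for derivatives that stay away from zero, provided $\rho_q\to0$. Conditions (ii) and (iii) allow arbitrary zero sets. Under the conditions of (I), $\hat f$ is first-order equivalent to the oracle whenever $k\lambda_1+k^2\lambda_2=o(\sqrt n)$. Part (II) relaxes the requirement $\lambda_2=o(k^{2r-3})$ in Theorem 2 of Gao et al. (2020).

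The next theorem shows that the thresholds $U_q$ and $L_q$ are necessary.

**Theorem 2.** *Assume C2–C3, with independent $N(0,\sigma^2)$ errors that are independent of the design, where $\sigma>0$. The tuning parameters may depend on the data.*

*(I) There is an increasing convex $f\in\mathcal H^r$ with the following properties. If (4) holds, then $\lambda_q=O_p(U_q)$ for $q=1,2$. If in addition $P(\hat f\text{ is convex})\to1$, then*

$$\liminf_n P(\lambda_2\ge TL_2)>0\quad\text{for every }T>0.$$

*The same is true of a strictly increasing, strictly convex curve, with $L_2$ replaced by $L_2(\log n)^{-5/2}$.*

*(II) If $f=0$ and $P(\hat f\text{ is nondecreasing})\to1$, then $\liminf_nP(\lambda_1\ge TL_1)>0$ for every $T>0$.*

Say that the estimator *succeeds at $f$* if (4) holds and, with probability tending to one, the groups that vanish at $\hat f$ are exactly the null groups. Define

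$$\kappa^*(r)=\frac{r+1/2-u_2}{r-2}.$$

**Corollary 1.** *Assume the conditions of Theorem 2.*

*(I) Let $r>5/2$. With nonrandom tuning, the estimator succeeds at every nondecreasing convex $f\in\mathcal H^r$ if and only if*

$$\lambda_q/L_q\to\infty\quad\text{and}\quad\lambda_q=O(U_q),\qquad q=1,2 .$$

*(II) If $\kappa\le\kappa^*(r)$, there is an increasing convex $f\in\mathcal H^r$ at which no tuning succeeds, whether or not it depends on the data.*

*(III) If $r>5/2$ and $\kappa>\kappa^*(r)$, the choice $\lambda_q=U_q$ succeeds at every $f\in\mathcal H^r$. If $r>2$ and $\kappa>2/(r-2)$, so does $\lambda_q=k^{r-q+1/2}$.*

*In particular, for $\kappa=1$, a tuning that succeeds at every $f\in\mathcal H^r$ exists if and only if $r>4$.*

The sufficiency statements need only C1 and bounded moments of order $5/2$ in place of normality.

As an example, take quadratic splines and $r=3$. Then $U_2\asymp n^{13/49}$ and $\kappa^*=23/14$. The original weights give $L_2\asymp n^{5/14}\sqrt{\log n}$, which exceeds $U_2$. Squared weights give $L_2\asymp n^{3/14}\log n$, which leaves a nonempty range for $\lambda_2$.

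Tuning as in (1) satisfies Theorem 1(III) and falls short of $L_2$ by a power of $n$ when $\kappa=1$. Theorem 2(I) therefore contradicts Theorem 1(I) of Gao et al. (2020), even for a strictly convex curve. Their bound (A.16) does not hold for slowly varying perturbations. Their conclusion remains valid when $f'$ and $f''$ are positive throughout $[0,1]$.

## 4. Conclusion and discussion

The two thresholds have different sources. The upper one reflects how cheaply a fit can lower the maximum of a derivative. The lower one reflects the size of the Lagrange multiplier of a shape constraint, which is of order $\sqrt n$ on a linear piece. The weights must be steep enough to accommodate both.

Our results concern a fixed curve and a number of knots matched to $r$. We do not claim uniformity over Hölder balls or adaptation to $r$. The thresholds are worst-case thresholds, and a particular curve may allow a wider range. For $2<r\le5/2$, we have not decided whether success at every curve is possible when $\kappa^*(r)<\kappa\le2/(r-2)$. Nor have we shown that the factor $\sqrt k$ in condition (iii) is needed for monotone curves with inflection points.

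## Appendix A. Proof of Theorems 1–2

### A.1. Notations

Constants $c,C>0$ do not depend on $n$, and $\|\cdot\|_2$ is the norm of $L_2[0,1]$. Put $\tau_{q\pm}=\lambda_q/\{2n\Phi_{q\pm}(\tilde f)^\kappa\}$, so that $\hat f$ minimizes

$$Q(g)=\tfrac12\|Y-g\|_n^2+\sum_{q,\pm}\tau_{q\pm}\Phi_{q\pm}(g).$$

Let $\Pi(g)$ be the part of this penalty that comes from non-null groups, and let $\tau_q$ be the sum of their coefficients of order $q$. Let $N(g)$ be the unweighted sum of $\Phi_{q\pm}(g)$ over null groups. Define

$$G(g)=\tfrac12\|Y-g\|_n^2+\Pi(g),\qquad \mathcal K=\{g\in S:N(g)=0\},\qquad \check f=\arg\min_{\mathcal K}G.$$

Set $d_q=k/U_q$. By (3), $k^{q-r}\le d_q$, and clearly $d_q\to0$. Let $W(x)=n^{-1}\sum_{X_i\le x}\varepsilon_i$. Kolmogorov's inequality gives $\|W\|_\infty=O_p(n^{-1/2})$.

The empirical distribution function of the design has uniform error $O_p(n^{-1/2})=o_p(1/k)$. Hence, with probability tending to one, all cells have length of order $1/k$. For a polynomial $p$ of degree at most $m$ and such a cell $I$, the total variation of $p^21_I$ is at most $Ck\int_Ip^2$. Thus, with probability tending to one, $\|p1_I\|_n\asymp\|p1_I\|_2$ uniformly in $p$ and $I$. We work on this event. The minimizers above are then unique, and polynomial norm equivalence gives

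$$\|g^{(q)}\|_\infty\le Ck^q\|g\|_\infty\le Ck^{q+1/2}\|g\|_n,\qquad g\in S,\quad q\le2. \tag{A.1}$$

### A.2. Some useful lemmas

Lemma 1 concerns shape-preserving approximation. Lemma 2 is a standard spline bound; see Chen and Christensen (2015). Lemma 3 determines the upper thresholds. Lemma 4 is a penalized spline analogue of Marshall's inequality for convex estimation (Dümbgen et al., 2007), and uses doubly integrated residuals as in Groeneboom et al. (2001). Lemma 5 supplies contrasts for the lower bounds. All five assume C1–C3 and are proved in Section A.5.

**Lemma 1.** *There is $s\in\mathcal K$ with $\|s^{(q)}-f^{(q)}\|_\infty\le Ck^{q-r}$ for $q=0,1,2$.*

**Lemma 2.** *We have $\|\tilde f-s\|_n=O_p(k^{-r})$, and $\|\tilde f^{(q)}-f^{(q)}\|_\infty=O_p(\rho_q)$ for $q=1,2$.*

**Lemma 3.** *For $g\in S$ and $0<w\le1$,*

$$\Phi_{q\pm}(f)-\Phi_{q\pm}(g)\le C\{w^{a_q}+w^{-q-1/2}\|g-f\|_2\}, \tag{A.2}$$

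$$\Phi_{q\pm}(f)-\Phi_{q\pm}(g)\le Cd_q\{1+k^r\|g-s\|_n\}. \tag{A.3}$$

**Lemma 4.** *Let $f$ be convex, but neither affine nor nonincreasing. Suppose that $\lambda_q=O(U_q)$ for $q=1,2$, and that either $r>5/2$ or $k\lambda_1+k^2\lambda_2=O(\sqrt n)$. For $z(x)=x+x^2/2$, the positive part of $\langle\check f-Y,z\rangle_n$ is $O_p(n^{-1/2})$.*

**Lemma 5.** *Let $q\in\{1,2\}$, and let $J\subset[0,1]$ be an interval of length $w\ge C/k$. There is $g_J\in S$, supported in $J$ and depending only on the design, such that $\|g_J\|_n=1$ and $\|g_J^{(i)}\|_\infty\le Cw^{-i-1/2}$ for $i\le2$. Moreover, for $b\ge0$ and any $v$ with Lipschitz derivative,*

$$v^{(q)}\ge-b\ \text{ on }J\quad\Longrightarrow\quad\langle v,g_J\rangle_n\ge-Cb\,w^{q+1/2}. \tag{A.4}$$

### A.3. Proof of Theorem 1

**Proof of parts (II) and (III).** By Lemma 2 and (A.3), the non-null values $\Phi_{q\pm}(\tilde f)$ are bounded away from zero with probability tending to one. Hence $\tau_q=O_p(\lambda_q/n)$. Since $N(s)=0$, the inequality $Q(\hat f)\le Q(s)$ gives

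$$\tfrac12\|\hat f-\tilde f\|_n^2\le\tfrac12\|s-\tilde f\|_n^2+\Pi(s)-\Pi(\hat f). \tag{A.5}$$

If $\lambda_1+\lambda_2=o(n)$, then $\Pi(s)=o_p(1)$, so $\|\hat f-f\|_2=o_p(1)$. Applying (A.2) with a small fixed $w$ proves (II).

Put $D=k^r\|\hat f-s\|_n$. Lemma 1 and (A.3) give

$$\Pi(s)-\Pi(\hat f)\le C(1+D)(\tau_1d_1+\tau_2d_2).$$

Multiply (A.5) by $k^{2r}\asymp n/k$ to obtain

$$D^2\le O_p(1)\{1+(1+D)(\lambda_1/U_1+\lambda_2/U_2)\}.$$

Thus $D=O_p(1)$ when $\lambda_q=O(U_q)$, which proves (III). The same argument applies to $\check f$. Under these tuning bounds, using also (3), we therefore have

$$\|\check f-f\|_n=O_p(k^{-r}),\qquad \tau_1+\tau_2=O_p\{(nk)^{-1/2}\}. \tag{A.6}$$

**Proof of part (I).** We show that the penalty is exact, meaning that $\hat f=\check f$ with probability tending to one.

Let $G'(v)$ be the directional derivative of $G$ at $\check f$ in direction $v$. It is sublinear, and $G'(v)\le\langle\check f-Y,v\rangle_n+\Pi(v)$. If $g\in S$ and $g+v\in\mathcal K$, then $G'(g+v-\check f)\ge0$. Hence

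$$G(g)-G(\check f)\ge G'(g-\check f)\ge-\langle\check f-Y,v\rangle_n-\Pi(v). \tag{A.7}$$

We can choose such a $v$ with $\max_{i\le2}\|v^{(i)}\|_\infty\le CN(g)$.

- If $f$ is not affine, there is at most one null group of each order. Take $v=N(g)z$, where $z$ is a fixed quadratic whose derivatives have the required signs and modulus at least one.
- If $f$ is affine, let $g+v$ be the line through $(0,g(0))$ whose slope is the value nearest to $g'(0)$ allowed in $\mathcal K$.

Integration by parts gives $|\langle\varepsilon,v\rangle_n|\le\|W\|_\infty(\|v\|_\infty+\|v'\|_\infty)$. Consequently,

$$G(g)-G(\check f)\ge-B\,N(g)\qquad\text{for all }g\in S, \tag{A.8}$$

with $B=C(\|\check f-f\|_n+\|W\|_\infty+\tau_1+\tau_2)=O_p(\sqrt{k/n})$.

Under condition (ii), (A.8) holds with $B=O_p(n^{-1/2})$. To see this, suppose first that $f$ is affine. Then $f\in\mathcal K$ and $e=\check f-f$ is affine. The inequality $G(\check f)\le G(f)$ gives $\|e\|_n^2\le C(\|W\|_\infty+\tau_1)\|e\|_n$, so the same $B$ has the required order. If $f$ is not affine, changing the sign of $f$ and reflecting $x$ reduce the problem to the setting of Lemma 4. Use $z=x+x^2/2$ in (A.7), and apply that lemma and (A.6).

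Now take a null group of order $q$. Under (i), Lemma 2 shows that it vanishes at $\tilde f$ with probability tending to one, so its coefficient is infinite. In all cases, Lemma 2 gives $1/\tau_{q\pm}=O_p(\sqrt nL_q/\lambda_q)$. Under (ii) or (iii), it follows that $B/\tau_{q\pm}=o_p(1)$.

Thus every null coefficient exceeds $B$ with probability tending to one. On that event, (A.8) gives $Q(g)\ge G(\check f)=Q(\check f)$ for all $g\in S$, so $\hat f=\check f\in\mathcal K$.

Finally, adding the variational inequalities for $\check f$ and $f^o$, and using (A.1), gives

$$\|\check f-f^o\|_n^2\le\Pi(f^o)-\Pi(\check f)\le C(\tau_1k^{3/2}+\tau_2k^{5/2})\|\check f-f^o\|_n .$$

This is the oracle bound. ∎

### A.4. Proof of Theorem 2 and Corollary 1

Choose $f\in\mathcal H^r$ with $f'(0)=1$ and

$$f''(x)=2-x^{a_2}\ \text{ near }0,\qquad 0\le f''<2\ \text{ on }(0,1],\qquad f''=1\ \text{ near }1 .$$

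In the first example, let $f''=0$ on $J=[1/3,2/3]$. In the strictly convex example, let $f''(x)=\exp(-1/|x-1/2|)$ near $1/2$ and $f''>0$ elsewhere, and let $J$ be centered at $1/2$ with length $1/\log n$. In both examples, $0\le f''\le1/n$ on $J$ for large $n$. Write $w$ for the length of $J$.

**Step 1: the upper thresholds.** We first lower both derivative maxima at a small cost. Fix $T>0$. Let $t$ be the smallest knot with $t^{a_2}\ge Td_2$, and let $t'$ be the largest knot with $1-t'\ge2Td_1$. Define

$$s^*(x)=s(x)-\frac{Td_2}{2}(t-x)_+^2-\frac{Td_1}{2(1-t')}(x-t')_+^2 .$$

For large $n$, this spline is convex and nondecreasing, and

$$\Phi_{q+}(s^*)\le\Phi_{q+}(f)-(T-C)d_q,\qquad q=1,2,$$

where $C$ does not depend on $T$. By the definition of $d_q$,

$$\|s^*-s\|_n\le C_T\{d_2(d_2^{1/a_2}+k^{-1})^{5/2}+d_1(d_1+k^{-1})^{3/2}\}\le C_Tk^{-r}.$$

Assume (4). For a large constant $M$, the event

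$$\|\hat f-s\|_n+\|\tilde f-s\|_n\le Mk^{-r},\qquad \Phi_{1+}(\tilde f)+\Phi_{2+}(\tilde f)\le M$$

has limiting lower probability arbitrarily close to one. By (A.3), we can choose $T=T(M)$ so that $\Phi_{q+}(\hat f)-\Phi_{q+}(s^*)\ge d_q$ on this event, for both $q$. Then $Q(\hat f)\le Q(s^*)$ gives

$$\tau_{1+}d_1+\tau_{2+}d_2\le\tfrac12\|s^*-\tilde f\|_n^2\le C_Mk^{-2r}.$$

Hence $\lambda_q\le C_MU_q$ on the event, which proves $\lambda_q=O_p(U_q)$.

**Step 2: the size of the weights.** The interval $J$ contains at least $\sqrt k$ disjoint intervals $J_j$ of length $C/k$. Apply Lemma 5 to them with $q=2$. Since $\langle\tilde f,g_{J_j}\rangle_n=\langle f+\varepsilon,g_{J_j}\rangle_n$, applying (A.4) to $\tilde f$ and to $-f$ gives

$$Ck^{-q-1/2}\Phi_{q-}(\tilde f)\ge\max_j\{-\langle\varepsilon,g_{J_j}\rangle_n\}-C/n .$$

Given the design, the variables in the maximum are independent $N(0,\sigma^2/n)$. With probability tending to one, therefore, $\Phi_{q-}(\tilde f)\ge c\rho_q$ and

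$$\sqrt n\,\tau_{q-}\le C\lambda_q/L_q . \tag{A.9}$$

The same argument proves (A.9) for $q=1$ when $f=0$.

**Step 3: the lower thresholds.** Under (4), inequality (A.1) gives $\|\hat f'-f'\|_\infty=o_p(1)$. Thus $\hat f'\ge1/2$ with probability tending to one, and small perturbations of $\hat f$ keep $\Phi_{1-}$ at zero. Optimality in the direction $-g_J$ gives

$$\langle\hat f-Y,g_J\rangle_n\le Cw^{-5/2}(\tau_{2-}+\tau_{1+}+\tau_{2+}).$$

If $\hat f$ is convex, (A.4) bounds the left side below by $Z/\sqrt n-C/n$, where $Z=-\sqrt n\langle\varepsilon,g_J\rangle_n\sim N(0,\sigma^2)$. Step 1 and (3) give $\tau_{1+}+\tau_{2+}=O_p\{(nk)^{-1/2}\}$. By (A.9), with probability tending to one,

$$C\lambda_2/(w^{5/2}L_2)\ge Z-o_p(1).$$

This proves part (I) for both examples.

For part (II), let $g(x)=x-\bar X$. Moving in the direction $-g$ leaves the curvature penalties unchanged and does not increase $\Phi_{1+}$. Hence $\langle\hat f-Y,g\rangle_n\le\tau_{1-}$. If $\hat f$ is nondecreasing, then $\langle\hat f,g\rangle_n\ge0$, so $\tau_{1-}\ge-\langle\varepsilon,g\rangle_n$. The variable $\sqrt n\langle\varepsilon,g\rangle_n$ has a nondegenerate normal limit, and (A.9) completes the proof. ∎

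**Proof of Corollary 1.** Part (I) combines Theorem 1, under condition (ii), with Theorem 2. Next,

$$L_2/U_2\asymp k^{(r-2)(\kappa^*-\kappa)}(\log k)^{\kappa/2}.$$

This diverges when $\kappa\le\kappa^*$, so Theorem 2(I) proves part (II).

For part (III), both stated choices satisfy condition (ii) for $q=2$ whenever $f''$ does not change sign. By (3), $\kappa(r-2)>3/2$ in both cases. Hence $\sqrt kL_1=o(k^{r-1/2})$, and condition (iii) holds for $q=1$.

Finally, (3) shows that $\kappa^*>1$ for $r<7/2$ and that $\kappa^*=2/(r-2)$ for $r\ge7/2$. Thus $\kappa^*<1$ exactly when $r>4$. ∎

### A.5. Proof of Lemmas 1–5

**Proof of Lemma 1.** It suffices to prove the bound for $q=0$. The derivative bounds follow by comparing $s$ with a Taylor polynomial of $f$ on each cell and applying Markov's inequality. If $f$ is affine, take $s=f$. By symmetry, we need only preserve increase, convexity, or both. Denote the knots by $0=t_0<\dots<t_k=1$.

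Let $m=2$. Write $x_j$ and $h_j$ for the midpoint and length of the $j$th cell, and put $x_0=0$, $x_{k+1}=1$, $h_0=h_{k+1}=0$. A quadratic spline with B-spline coefficients $b_j$ has derivative $(b_{j+1}-b_j)/(x_{j+1}-x_j)$ at $t_j$. A quadratic polynomial $p$ has coefficients $p(x_j)-h_j^2p''/8$.

Let $c_j$ be the value of $f''$ of smallest modulus on the $j$th cell and its neighbors. Define $s$ by the coefficients

$$b_j=f(x_j)-h_j^2c_j/8 .$$

Comparison with a local Taylor polynomial gives $\|s-f\|_\infty\le Ck^{-r}$.

Suppose that $f$ is nondecreasing. Then $f(t_{j-1})\le b_j\le f(t_j)$. This is immediate if $c_j=0$, and follows by Taylor expansion at $t_{j-1}$ if $c_j>0$ and at $t_j$ if $c_j<0$. Hence $s$ is nondecreasing.

Suppose that $f$ is convex, and fix $j$. The function $F=f-c_jx^2/2$ is convex on the $j$th cell and its neighbors. The coefficients of $s-c_jx^2/2$ are $F(x_i)-h_i^2(c_i-c_j)/8$. For $i=j$, this equals $F(x_j)$. For $i=j\pm1$, it is at least the value at $x_i$ of the tangent to $F$ at the shared knot, and hence of the tangent at $x_j$. Thus $s''\ge c_j\ge0$ on the $j$th cell.

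For $m\ge3$, we use two published results. If $f\in C^l[0,1]$, $l\le m$, is nondecreasing or convex, then a spline of degree $m$ with simple knots $j/k$ and the same property approximates it uniformly within $Ck^{-l}\omega(f^{(l)},1/k)$. Here $\omega$ is the modulus of continuity. The monotone case is due to DeVore (1977), and the convex case to Beatson (1981). The same bound without constraints is classical.

It remains to preserve both properties. Start from a convex approximant $s$ with $s'(0)<0$, since otherwise nothing is needed. If $s'(1)<0$, then $s(0)-s(1)\le Ck^{-r}$, and a constant will do. Otherwise choose $j$ with $s'(t_{j-1})<0\le s'(t_j)$. Keep $s$ on $[t_j,1]$. Replace its derivative by zero on $[0,t_{j-1}]$, and by

$$s'(t_j)\,\frac{s'(x)-s'(t_{j-1})}{s'(t_j)-s'(t_{j-1})}$$

on the $j$th cell. The resulting function is in $S$ and is convex and nondecreasing. It differs from $s$ by at most $s(0)-s(t_{j-1})+|s'(t_{j-1})|/k\le Ck^{-r}$. ∎

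**Proof of Lemma 2.** The first assertion follows from Lemma 1 and $\dim S\le Ck$.

Let $B_j$ be the normalized B-splines of $S$. Their empirical Gram matrix is banded, with eigenvalues of order $1/k$, by B-spline stability and Section A.1. The entries of the inverse of a banded positive definite matrix decay geometrically, at a rate depending only on its bandwidth and condition number (Demko et al., 1984). The inverse Gram matrix therefore has absolute row sums at most $Ck$, so

$$\|\tilde f-s\|_\infty\le Ck^{-r}+Ck\max_j|\langle\varepsilon,B_j\rangle_n| .$$

Under C1, summing the variances bounds the maximum by $O_p(n^{-1/2})$.

With moments of order $5/2$, truncate the errors at $b_n=\{n/(k\log k)\}^{1/2}$. The probability that any error is changed is $O(nb_n^{-5/2})=o(1)$, because $r>2$. Recentering changes each inner product by at most $C/(kb_n)$. Bernstein's inequality and a union bound then give $O_p\{(\log k/(nk))^{1/2}\}$.

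In both cases $\|\tilde f-s\|_\infty=O_p(k^{-r}\xi_n)$. Apply (A.1) and Lemma 1. ∎

**Proof of Lemma 3.** By symmetry, consider the positive part, and assume $\Phi_{q+}(f)>0$. Choose an interval of length $w$ in $[0,1]$ containing a maximizer of $f^{(q)}$. Let $K$ be a smooth probability density supported in its interior, with $\|K^{(q)}\|_2\le Cw^{-q-1/2}$. Then

$$\Phi_{q+}(g)\ge\int g^{(q)}K=\int f^{(q)}K+(-1)^q\int(g-f)K^{(q)} .$$

Since $f^{(q)}$ is Hölder of order $a_q$, this proves (A.2).

Taking $w=k^{-2r/(2a_q+2q+1)}$ gives (A.3) with $w^{a_q}$ in place of $d_q$. Lemma 1 and (A.1) give it with $k^{q+1/2-r}$ in place of $d_q$. The smaller of these two numbers is $d_q$. ∎

**Proof of Lemma 4.** We may use (A.6), whose proof did not involve this lemma. Put $e=\check f-f$ and

$$A(x)=n^{-1}\sum_{X_i\le x}e(X_i),\qquad R=A-W,\qquad \phi(x)=-\int_x^1R(t)\,dt .$$

Constants are neither constrained nor penalized, so $R(1)=0$. Also $R(0)=0$ almost surely. Two integrations by parts give

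$$\langle\check f-Y,g\rangle_n=\phi(0)g'(0)+\int_0^1\phi g'',\qquad g\in S. \tag{A.10}$$

Define

$$\eta=\|W\|_\infty+k^{-1/2}\|e\|_n+k\tau_1+k^2\tau_2\,1\{r\le5/2\}.$$

The hypotheses, (3) and (A.6) give $\eta=O_p(n^{-1/2})$. By (A.10), it suffices to prove that $\sup\phi\le C\eta$ with probability tending to one. The Cauchy–Schwarz inequality shows that

$$\text{the oscillation of }R\text{ on each cell is at most }C\eta . \tag{A.11}$$

In particular, $\|R\|_\infty\le Ck\eta$. Call a cell *curved* if $\check f$ is not affine on it, and *straight* otherwise.

*Curved cells.* For a curved cell $I$, take $g\in S$ with $g'(0)=0$ and $g''=\check f''1_I/\int_I\check f''$. A small move in the direction $-g$ stays in $\mathcal K$ and does not increase $\Phi_{2+}$. Since $\|g'\|_\infty=1$, optimality and (A.10) give $\int\phi g''\le\tau_1$. Thus

$$\min_I\phi\le\eta/k,\qquad \max_I\phi\le C\eta , \tag{A.12}$$

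where the second bound uses $\phi'=R$.

*Cells near a straight cell.* For any cell $I$, take $g'(0)=0$ and $g''=1_I/|I|$. The direction $g$ is feasible, so the average of $\phi$ on $I$ is at least $-\tau_1-Ck\tau_2$.

If $r>5/2$, then (A.1) and (A.6) give $\|e''\|_\infty=o_p(1)$. The function $f''$ is uniformly continuous and has a positive maximum. Hence, with probability tending to one, $\check f''$ is below half its maximum on every cell within three cells of a straight cell. For these cells, a small move in the direction $g$ leaves $\Phi_{2+}$ unchanged, so the term $Ck\tau_2$ can be dropped. For either range of $r$, we obtain

$$\max_I\phi\ge-C\eta/k\quad\text{for every cell }I\text{ within three cells of a straight cell}. \tag{A.13}$$

*Ends of a straight run.* Let $[a,b]$ be a maximal union of consecutive straight cells. We claim that

$$|R(a)|+|R(b)|\le C\eta . \tag{A.14}$$

For an endpoint within three cells of $0$ or $1$, this follows from (A.11). Otherwise, the adjacent curved cell contains a point $y$ with $\phi(y)\le\eta/k$. By (A.13), the cells two places to its left and right contain points $y_-$ and $y_+$ with $\phi(y_\pm)\ge-C\eta/k$. Since $|y_\pm-y|\ge c/k$, we have $R\le C\eta$ somewhere in $[y_-,y]$ and $R\ge-C\eta$ somewhere in $[y,y_+]$. Now (A.11) proves (A.14).

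*Interior of a straight run.* We have $\phi(b)\le C\eta$, by (A.12) or because $\phi(1)=0$. Likewise $\phi(a)\le C\eta$ if $a>0$. If $a=0$ and the direction $-x$ is feasible, then (A.10) gives $\phi(0)\le\tau_1\le\eta$. The only remaining case, which we call exceptional, is that $a=0$, $f$ is nondecreasing and $\check f'(0)=0$.

Suppose that $\phi(x)=M>C_1\eta$ for some $x\in[a,b]$, where $C_1$ is a sufficiently large constant. There is then $x_2\in(x,b)$ with $R(x_2)\le-M/2$.

Outside the exceptional case, there is also $x_1\in(a,x)$ with $R(x_1)\ge M/2$. From (A.14) and $|A-R|\le\eta$,

$$A(a)<A(x_1),\qquad A(x_1)>A(x_2),\qquad A(x_2)<A(b).$$

Thus $e$ takes a positive, a negative and a positive value, in that order, on $[a,b]$. This is impossible, because $e=\check f-f$ is concave there.

In the exceptional case, $\check f$ is constant on $[0,b]$, so $e$ is nonincreasing there. But $A(0)>A(x_2)$ and $A(x_2)<A(b)$ force a negative value of $e$ followed by a positive one. This is again impossible.

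Hence $\phi\le C\eta$ on every straight run. Together with (A.12), this proves the lemma. ∎

**Proof of Lemma 5.** Select knots in $J$ at spacings of order $w$. On them, form quadratic B-splines $b_0,\dots,b_q$ with nonoverlapping supports, ordered from left to right. They belong to $S$. Normalize them by $\langle b_i,1\rangle_n=1$, so that $\|b_i\|_\infty\asymp w^{-1}$ and $\|b_i\|_n\asymp w^{-1/2}$.

For $q=1$, use $b_1-b_0$. For $q=2$, use $\theta b_0-b_1+(1-\theta)b_2$, where $\theta\in(0,1)$ makes it empirically orthogonal to $x$. Scaling to unit empirical norm gives $g_J$ with the stated derivative bounds.

This function is empirically orthogonal to polynomials of degree less than $q$. Its inner product with any $v$ satisfying $v^{(q)}\ge0$ on $J$ is nonnegative. For $q=1$ this is immediate. For $q=2$, subtract from $v$ its chord over the support of $b_1$, and compare signs.

Apply this fact to $v+b(x-x_0)^q/q!$, where $x_0\in J$. Since $|\langle(x-x_0)^q,g_J\rangle_n|\le Cw^{q+1/2}$, (A.4) follows. ∎
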